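\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent {\bf Proof:\ \ }}
\newcommand{\proofof}[1]{\noindent {\bf Proof of #1:\ \ }}
\newcommand{\qed}{\mbox{$\Box$}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\tile}[4]{\fbox{\scriptsize
$\begin{array}{ccc} & #1 & \\ #4 & & #2 \\ & #3 & \end{array}$}}

\begin{document}

\title{TETRAVEX has a complexity threshold at $\Theta(\sqrt n)$ labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A {\sc Tetravex} puzzle is a box of $n^2$ square tiles with a label on every
side. The player must lay them on an $n$ by $n$ board, without turning them,
so that sides which touch carry the same label. Takenaga and Walsh
\cite{TW06} proved that deciding whether this can be done is NP-complete.
Their reduction spends new labels on every variable and clause, and they
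asked whether $O(1)$ labels would do. We study how the difficulty depends on
the number $k$ of labels, and find that it changes when $k$ is of order
$\sqrt n$. If $k=o(\sqrt n)$ then, for every fixed $\eps>0$, we can come
within $\eps n^2$ mismatched edges of the best arrangement in polynomial
time. If $k=\Omega(\sqrt n)$, it is NP-hard to tell a solvable puzzle from
one in which a constant fraction of the edges must be mismatched.

The same threshold appears for exact solution. We show that a {\sc Tetravex}
box can hold a satisfiability problem whose length in bits is a constant
fraction of its own, when $k$ is any fixed power of $n$. For example, $N$
clauses fit in $O(N\log N)$ tiles with $O((N\log N)^{1/4})$ labels, where
\cite{TW06} uses $O(N^2)$ tiles and $O(N)$ labels. Assuming the
Satisfiability Hypothesis of Stearns and Hunt \cite{SH90}, it follows that
the best running time with $n^\alpha$ labels is
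$2^{n^{\min(4\alpha,2)\pm o(1)}}$ for every $\alpha\ge 1/4$. For
$\alpha<1/4$ the lower bound still holds, but we match it only with circuits.

Most earlier hardness results allow many labels. For example, edge matching
is NP-complete with rotations \cite{DD07}, even in a single row \cite{EFW11},
and the single row problem is hard to approximate \cite{BDD17}. These last
two reductions use a number of labels linear in the number of tiles, whereas
our threshold is its fourth root. For few labels, the closest results are a
fixed parameter algorithm for a single row \cite{EFW11}, a study of two
labels with rotations \cite{AGK26}, and an approximation scheme for the
related problem of reassembling an image from patches over a fixed alphabet
\cite{AAL15}. Our constructions take wires and border labels from
\cite{TW06}. They use three colours to pass a choice between constraints, in
the manner of the hardness proofs for timetables \cite{EIS76} and contingency
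tables \cite{IJ94}. Our approximation algorithm combines two standard ideas:
cutting a grid into squares \cite{HM85} and rounding a basic solution of a
configuration linear program \cite{KK82}.

As in \cite{TW06}, a box may contain repeated tiles, and the outer edge of
the board is unconstrained. An {\em arrangement} is any placement of all the
tiles on the board. A {\em mismatch} is an inner edge whose two sides carry
different labels. Logarithms are to base 2.

\begin{theorem}\label{approx}
(a) For every $\eps>0$ there are a $\delta>0$ and a polynomial time algorithm
which, given an $n$ by $n$ puzzle with at most $\delta\sqrt n$ labels, finds
an arrangement with at most $\eps n^2$ more mismatches than the best one.

(b) For every $\delta>0$ there is an $\eps>0$ such that, among $n$ by $n$
puzzles with at most $\delta\sqrt n$ labels, it is NP-hard to distinguish the
solvable ones from those in which every arrangement has at least $\eps n^2$
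mismatches.
\end{theorem}

A tile has four sides, so the numbers of tiles of each type can store about
$k^4$ separate facts. To read a fact, we bring four values to one tile along
wires. The difficulty is that the box must contain exactly the right wiring
tiles, although we do not know the solution when we fill it. Two lemmas deal
with this, and both of our reductions use them.

A {\em format} consists of a finite set of variables, a nonempty list of
{\em views}, and two sequences of $r\ge0$ variables called the {\em input}
and the {\em output}. These $2r$ variables are distinct. A view is a sequence
of at most five distinct variables. Each variable takes values from $0$ up to
one less than its {\em range}. The format will be fixed, and only the ranges
will grow. We write $\kappa$ for an upper bound on every range, and on the
product of the ranges of the last two variables in every view of length five.

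A {\em record} gives a value to every variable. A {\em chain} is a sequence
of records which starts with zero input and ends with zero output, and in
which the output of each record is the input of the next. A set of variables
is {\em visible} if it forms a view or has at most two elements. A
{\em census} of size $R$ gives, for each visible set $V$, a multiset $\mu_V$
of $R$ assignments to $V$. A multiset of records {\em has} this census if its
restriction to every visible $V$ is $\mu_V$.

\begin{lemma}\label{blocks}
For every format there is a constant $C_0$ with the following property. Given
a census of size $R\ge1$ and an integer $n$ with $n^2\ge C_0R$, we can build
in polynomial time an $n$ by $n$ puzzle with at most $C_0\kappa$ labels such
that:
\begin{enumerate}
\item[(i)] If some multiset of records has the census and splits into chains
of a common length $\ell\le\sqrt R$, then the puzzle is solvable.
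\item[(ii)] If some arrangement has at most $D$ mismatches, then there is a
multiset of at least $R-C_0(D+n)$ records whose restriction to each view $V$
is contained in $\mu_V$.
\item[(iii)] If the puzzle is solvable, then there is a multiset of $R$
records whose restriction to each view $V$ is $\mu_V$. Moreover, there is a
bijection from its records with nonzero output to its records with nonzero
input, such that the output of a record is the input of its image.
\end{enumerate}
\end{lemma}

\proof
The puzzle has three types of component: blocks, a frame and blank tiles.
Each block displays one record, and all blocks follow the same
{\em template}, a rectangle of height $h$ and width $w$. From top to bottom,
the template has $r$ port rows, a bus row for each variable, a key row and a
last row. From left to right, it has $r$ input columns, five columns for each
view, and $r$ output columns.

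A {\em wire} for a variable is a path through the cells of the template.
Every variable has a wire along its bus row, from the first cell to the last.
The $i$th input variable has a second wire, which enters through the left
boundary in the $i$th port row, runs to the $i$th input column, and goes down
to the variable's bus row. Symmetrically, the $i$th output variable has a
wire which enters through the right boundary in the $i$th port row, runs to
the $i$th output column, and goes down to its bus row.

For a view $(x_1,\dots,x_5)$, a wire for $x_j$ leaves the bus row of $x_j$ in
the $j$th column of that view and runs down. These wires end in the
{\em key cell} of the view as follows:
\[
\begin{array}{r|ccccc}
 & x_1 & x_2 & x_3 & x_4 & x_5\\
 & \downarrow&\downarrow&\downarrow&\downarrow&\downarrow\\
\mbox{key row} & \rightarrow & \fbox{key} & \leftarrow & \downarrow &
\downarrow\\
\mbox{last row} & & \uparrow & \leftarrow & \leftarrow & \leftarrow
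\end{array}
\]
For a shorter view we omit the unused wires. A cell {\em sees} the variables
whose wires cross its sides. A key cell sees its view, and every other cell
sees at most two variables. Thus each cell sees a visible set. The cells
which see a given variable are connected by its wires. An edge is crossed by
at most one wire, except where the wires for $x_4$ and $x_5$ run together.

Given values for the variables that a cell sees, we make a tile as follows. A
side on an inner edge $f$ of the template is labelled with the name $f$
together with the values that cross $f$. A side on the boundary is labelled
$0$, unless a wire crosses it in the $i$th port row with a value $v\ne0$. In
that case it gets a separate label $(i,v)$. Leaving out the names of edges, a
crossing tile and a key tile are of the form:
\[
\tile{x}{y}{x}{y}\qquad\mbox{and}\qquad\tile{x_2}{x_3}{(x_4,x_5)}{x_1}
\]
A tile determines both its cell of the template and the values that it was
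made from. For each cell, if it sees $V$, we put in the box one tile for each
element of $\mu_V$. This gives $hwR$ block tiles.

The frame has one tile for each of the $4n-4$ border cells of the board. Its
outward sides are labelled {\it top}, {\it right}, {\it bottom} or {\it left}
as appropriate, and its other sides are labelled $0$. We complete the box
with blank tiles, labelled $0$ on all sides. There are $O(\kappa)$ labels in
total. We take $C_0$ large enough for this count and for the estimates below.
In particular, $n-2\ge 2hw\sqrt R$.

For (i), each record gives an $h$ by $w$ block, and these blocks use exactly
the block tiles in the box. A chain gives an $h$ by $w\ell$ rectangle whose
boundary is labelled $0$. Since $n-2\ge\max(h,w\ell)$, the number of such
rectangles that fit inside the frame is at least
\[
\left\lfloor\frac{n-2}{h}\right\rfloor
\left\lfloor\frac{n-2}{w\ell}\right\rfloor
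\ \ge\ \frac{(n-2)^2}{4hw\ell}\ \ge\ \frac R\ell .
\]
So all the chains fit, and blank tiles fill the remaining cells.

For (ii), consider the $R$ tiles made from the top left cell of the template.
Each is the top left corner of an $h$ by $w$ window. At most $(h+w)n$ windows
stick out of the board, and at most $hwD$ have a mismatch inside them. In any
other window, the names of the inner edges force every tile to come from the
corresponding cell of the template. Such windows are therefore disjoint.
Since the cells seeing a variable are connected by its wires, each of these
windows displays a well defined record. Their key tiles come from the box,
which gives (ii).

For (iii), the $n$ tiles labelled {\it top} must fill the top row, as no tile
has this label on its bottom side. The same holds for the other three sides,
so the frame occupies the border. Every block tile thus has four neighbours,
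and the names of the inner edges force each of the $R$ windows to be a
complete block. These blocks use all the block tiles. If a block has nonzero
output, it shows a label $(i,v)$ on its right boundary. This can only be
matched by the $i$th port row of another block. The two blocks are then
aligned, so all their ports match. The symmetric argument applies to a
nonzero input, and we obtain the bijection.
\qed

We next describe the problem that the records will solve. A {\em selection
problem} consists of a set of {\em items}, three partitions of the items into
{\em groups}, and a demand $d(g)$ between $0$ and $|g|$ for each group $g$.
We must select exactly $d(g)$ items from every group $g$. Groups of the $i$th
partition have {\em class} $i$, and groups of different classes are regarded
as different. An {\em incidence} is a pair $(t,g)$ with $t\in g$, and it has
the class of $g$.

We colour the incidences with $1$, $2$ and $3$, reading colours and classes
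modulo $3$. A colouring is {\em item good} if the three incidences of each
item have different colours. It is {\em group good} if each group $g$ of
class $i$ has $d(g)$ incidences of colour $i$ and all its others have colour
$i+1$. It is {\em good} if it is both.

A {\em plan} is a list of records in a format with a distinguished variable
$c$. It contains one {\em open} record for each incidence, in which $c$ is
left unspecified, and it may contain other records which are fully specified.
A colouring completes the plan by filling in $c$. The plan is {\em separated}
if the following holds for each visible set $V$ containing $c$: in the open
record of $(t,g)$, the values of the other variables of $V$ depend only on
$t$, or they depend only on $g$.

To define the census of a separated plan, fix one item good colouring and one
group good colouring. Both are trivial to find. If $c\notin V$, or if the
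values above depend only on $t$, we complete the plan with the first
colouring and let $\mu_V$ be its restriction to $V$. Otherwise we use the
second colouring.

\begin{lemma}\label{colours}
A selection problem has a solution iff it has a good colouring. A separated
plan, when completed by any good colouring, has the census just defined.
\end{lemma}

\proof
Suppose the three incidences of an item have different colours, and the one
of class $i$ has colour $i$ or $i+1$ for each $i$. If the incidence of class
$i$ has colour $i+1$, then that of class $i+1$ must have colour $i+2$. Hence
either all three have the colour of their class, and we say the item is
{\em on}, or all three have the next colour, and it is {\em off}. Good
colourings therefore correspond to solutions, with the selected items being
on.

The second claim is clear if $c\notin V$. If the other values in $V$ depend
only on $t$, the open records of an item contribute the same three
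assignments to $V$ under every item good colouring. If they depend only on
$g$, the open records of a group contribute the same multiset under every
group good colouring.
\qed

\proofof{Theorem \ref{approx}}
We begin with the algorithm. Assume $\eps\le1$, let $p=\lceil4/\eps\rceil$,
and choose $\delta$ with $\delta^4=\eps/(16p^2)$. If $n<16p/\eps$ we try all
arrangements. Otherwise, let $k\le\delta\sqrt n$ be the number of labels, and
call any $p$ by $p$ array of tile types a {\em patch}. There are $k^{4p^2}$
patches, which is polynomial in $n$. We set up a linear program with a
variable $x_P\ge0$ for each patch $P$. It has $k^4+1$ constraints: the
patches use no more tiles of each type than the box contains, and
$\sum_P x_P\le\lfloor n/p\rfloor^2$. The objective is to maximize
$\sum_P x_P\,e(P)$, where $e(P)$ is the number of matched edges inside $P$.

Cutting $\lfloor n/p\rfloor^2$ disjoint patches out of the best arrangement
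gives a feasible solution. These patches contain at least
$2(n-p)^2(1-1/p)$ of the fewer than $2n^2$ inner edges, so the cut loses at
most $2n^2/p+4pn$ matched edges. We compute an optimal basic solution, which
has at most $k^4+1$ nonzero variables. We lay $\lfloor x_P\rfloor$ copies of
each patch $P$ on the board and put the other tiles anywhere. The rounding
loses at most $2p^2(k^4+1)$ matched edges. In total we lose at most
\[
\frac{2n^2}{p}+4pn+4p^2\delta^4n^2\ \le\
\Big(\frac\eps2+\frac\eps4+\frac\eps4\Big)n^2 .
\]
This proves (a).

For (b), we reduce from three dimensional matching. Here we have three
classes of $q$ elements each, and a set of triples with one element from each
class. By a theorem of Petrank \cite{Pet94}, there are constants $\Delta$ and
$\gamma>0$ such that, when each element lies in at most $\Delta$ triples, it
is NP-hard to distinguish instances with $q$ disjoint triples from those with
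at most $(1-\gamma)q$. We may assume that every element lies in some triple.
This is a selection problem: the items are the triples, each element gives
the group of triples containing it, and all demands are $1$. Let $K$ be the
number of incidences, so that $K\le3\Delta q$. We name the items and the
groups by numbers below $K$.

The puzzle will contain $K^3$ copies of this problem. The format has
variables $x_1,x_2,x_3,t,g$ of range $K$, variables $i,c$ of range $4$, and
no input or output. Its views are:
\[
(t,g,i),\quad(x_1,x_2,x_3,t,i),\quad(x_1,x_2,x_3,t,c),\quad
(x_1,x_2,x_3,g,c).
\]
Thus we can take $\kappa=4K$. For each value of $x=(x_1,x_2,x_3)$ we form a
plan with one open record for each incidence. This record holds $x$, the item
$t$, the group $g$ and the class $i$. Within one plan $x$ is constant and $i$
depends only on $g$, so the plan is separated. We take the multiset union of
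the $K^3$ censuses, which has size $R=K^4$. We apply Lemma \ref{blocks} with
$n=\lceil AK^2\rceil$, where $A=\max(1,\sqrt{C_0},(4C_0/\delta)^2)$. The
number of labels is at most $4C_0K\le\delta\sqrt n$.

Suppose there are $q$ disjoint triples. We use the corresponding good
colouring in every copy. Each record is a chain of length one, so the puzzle
is solvable by Lemmas \ref{colours} and \ref{blocks}(i).

Conversely, suppose some arrangement has $D$ mismatches, and take the records
given by Lemma \ref{blocks}(ii). By the first view, each describes an
incidence. By the second, no incidence is described twice in one copy. Hence
in some copy all but at most $E=C_0(D+n)/K^3$ incidences are described, and
so receive a colour. In this copy, the third view shows that the incidences
of an item have different colours. The fourth shows that a group $g$ of class
$i$ has at most one incidence of colour $i$, at most $|g|-1$ of colour $i+1$,
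and none of the third colour.

Call an item {\em complete} if all three of its incidences are coloured. As
in Lemma \ref{colours}, a complete item is on or off. No group contains two
items which are on, so these items are disjoint triples. At most $E$ items
are incomplete, so at least $q-E$ groups of class 1 contain only complete
items. Each such group has an incidence of colour 1, and hence an item which
is on. We have therefore found at least $q-E$ disjoint triples.

If at most $(1-\gamma)q$ triples can be disjoint, then
$E\ge\gamma q\ge\gamma K/(3\Delta)$. Since $n\le2AK^2$, this gives
\[
D\ \ge\ \frac{\gamma K^4}{3\Delta C_0}-n\ \ge\
\frac{\gamma n^2}{12\Delta C_0A^2}-n .
\]
We take $\eps=\gamma/(24\Delta C_0A^2)$. Then $D\ge\eps n^2$ for all but
boundedly small instances, and those can be solved directly.
\qed

This reduction fills the board with copies of a small problem. We now fill it
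with a single problem which is as large as possible. Let
\[
S=\min(n^2,k^4),\qquad\rho=\frac{\max(n^2,k^4)}{S},\qquad I=S\log(2\rho).
\]
The number of boxes of $n^2$ tiles with labels from $1$ to $k$ is at most
$\binom{n^2+k^4}{S}\le(e(1+\rho))^S$. A puzzle can therefore be described in
$O(I)$ bits.

\begin{theorem}\label{encode}
There is a constant $C$ with the following property. Given a 1in3-{\sc Sat}
problem with $N\ge2$ positive clauses, and integers $n$ and $k$ such that
\[
S\ge CN\qquad\mbox{and}\qquad I\ge CN\log N,
\]
we can build, in time polynomial in $n$ and $\log k$, an $n$ by $n$ puzzle
with at most $k$ labels which is solvable iff the problem is satisfiable.
\end{theorem}

\proof
We first turn the formula into a selection problem. For each occurrence $o$
of a variable there are two items, $o$ and $\bar o$. Order the occurrences of
each variable cyclically, and let $o^+$ be the one after $o$. The groups of
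class 1 are the pairs $\{o,\bar o\}$, and those of class 2 are the pairs
$\{\bar o,o^+\}$, all with demand 1. They force $o$ and $o^+$ to be selected
together. A clause with occurrences $o_1,o_2,o_3$ gives two groups of class
3: $\{o_1,o_2,o_3\}$ with demand 1, and $\{\bar o_1,\bar o_2,\bar o_3\}$ with
demand 2. Solutions correspond to satisfying assignments. There are $M=18N$
incidences.

Let $Q=\lceil M^{1/4}\rceil$. We give distinct names to the items, and to the
groups, each name being four numbers below $Q$. The {\em word} of an
incidence $u$ is the name of its item followed by the name of its group,
written $Y(u)=(Y_1(u),\dots,Y_8(u))$. We will store the words in the box,
digit by digit. For each incidence, a chain will read the word and then
choose a colour.

The storage depends on two positive integers $m$ and $b$, chosen at the end,
such that $B=mb+1$ is at most $Q$. Let $L$ be the least integer with
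$B^L\ge Q$, and let $K=\lceil(ML)^{1/4}\rceil\ge Q$. We have $LB\le2Q$. This
is clear for $L=1$, and for $L\ge2$ it follows from
$LB\le2^{L-1}B\le2B^{L-1}$. In particular, $L\le Q\le K$.

Each incidence $u$ gets a distinct {\em address}
$a(u)=(a_1,a_2,a_3,a_4)$, with $0\le a_1,a_2,a_3<K$ and
$0\le a_4<\lceil M/K^3\rceil$. Note that
$\lceil M/K^3\rceil L\le K+L\le2K$. We write $Y_i(u)$ with $L$ digits in base
$B$, and split each digit into $m$ summands between $0$ and $b$. Putting
$F=Lm+1$ and $j(s)=\lfloor(s-1)/m\rfloor$, we get
\[
Y_i(u)=\sum_{s=1}^{F-1}v_i(u,s)\,B^{j(s)},\qquad0\le v_i(u,s)\le b .
\]

The format has input $(s,a_1,\dots,a_4,y_1,\dots,y_8)$, output
$(s',a'_1,\dots,a'_4,y'_1,\dots,y'_8)$, and further variables
$z,v_1,\dots,v_8,c$. For each incidence $u$, the plan has a chain of records
with $s=0,1,\dots,F$. They are of three kinds, and all variables not
mentioned are zero.
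\begin{itemize}
\item The {\em start} record has $s=0$, $s'=1$ and $a'=a(u)$.
\item A {\em reading} record has $1\le s<F$, $s'=s+1$, $a=a(u)$ and
$z=1+a_4L+j(s)$. For each $i$ it has
\[
v_i=v_i(u,s),\qquad y_i=\sum_{1\le\sigma<s}v_i(u,\sigma)B^{j(\sigma)},\qquad
y'_i=y_i+v_iB^{j(s)} .
\]
It has $a'=a$, except that $a'=0$ when $s=F-1$.
\item The {\em colour} record has $s=F$ and $y=Y(u)$. It is the open record
of $u$.
\end{itemize}
There are also three kinds of view, where $i$ runs over all applicable
indices:
\[
\begin{array}{ll}
\mbox{control:}&(s,s',c),\ \ (s,a_i,a'_i),\ \ (s,a_4,z),\ \
(s,v_i,y_i,y'_i);\\
\mbox{memory:}&(a_1,a_2,a_3,z,v_i);\\
\mbox{colour:}&(y_1,y_2,y_3,y_4,c),\ \ (y_5,y_6,y_7,y_8,c).
\end{array}
\]
In an open record, $y_1,\dots,y_4$ depend only on the item, $y_5,\dots,y_8$
depend only on the group, and the other specified variables are constant.
This is why the address is erased before the colour is chosen. The plan is
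therefore separated. We apply Lemma \ref{blocks} to its census.

The chains have length $\ell=Lm+2\le2Q+2\le M$, and the census has size
$R=M\ell$. Thus $\ell\le\sqrt R$ and $R\le3MLm$. The ranges needed are at
most $4K$ for $s$ and $s'$, $K$ for the address variables, $3K$ for $z$, $2b$
for each $v_i$, $Q$ for each $y_i$ and $y'_i$, and $4$ for $c$. So we can
take $\kappa=6Kb$.

If the formula is satisfiable, the puzzle is solvable by Lemmas \ref{colours}
and \ref{blocks}(i). Conversely, suppose the puzzle is solvable, and take the
records and the bijection of Lemma \ref{blocks}(iii). The restriction of any
record to a control view also occurs in the plan. Every record therefore
obeys these rules:
\begin{itemize}
\item If $s=0$, then the input is zero, $s'=1$, $y'=0$, $z=0$ and $c=0$.
\item If $1\le s<F$, then $s'=s+1$, $z=1+a_4L+j(s)$, $c=0$ and
$y'_i=y_i+v_iB^{j(s)}$. If also $s<F-1$, then $a'=a$.
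\item If $s=F$, then the output is zero, $z=0$ and $c\ne0$.
\end{itemize}
The bijection thus splits the records into chains with $s=0,1,\dots,F$. All
the reading records of a chain have the same address.

Fix a possible address $a$ and a digit position $j<L$. The records which show
$(a_1,a_2,a_3,1+a_4L+j)$ in a memory view are exactly the reading records
with address $a$ and $j(s)=j$. According to the census, there are $m$ of them
if $a$ is the address of an incidence, and none otherwise. Each chain with
address $a$ contains $m$ of them. Hence there is exactly one chain for each
incidence $u$, and there are no other chains.

By the $i$th memory view, the $m$ values of $v_i$ which the chain of $u$
reads at position $j$ are the planned summands, in some order. The chain
starts from $y_i=0$ and adds each of them with weight $B^j$. Its colour
record therefore has $y=Y(u)$. We give $u$ the colour $c$ in this record.
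Restricted to $c\ne0$, the first colour view says that this colouring is item
good, and the second that it is group good. By Lemma \ref{colours}, the
formula is satisfiable.

Finally, we choose $m$ and $b$, and count the tiles and labels. Let
$B=\min(Q,\lfloor\rho^{1/4}\rfloor+1)$, so that $B\ge2$. If $B=Q$ then $L=1$.
Otherwise $B^5>2\rho$, and so $L\le1+5\log Q/\log(2\rho)$. In either case,
the two hypotheses give
\[
ML=O\Big(N+\frac{N\log N}{\log(2\rho)}\Big)=O(S/C),\qquad
K=O\big((S/C)^{1/4}\big),
\]
with constants that do not depend on $C$. If $k^4\ge n^2$ we have labels to
spare, and take $m=1$ and $b=B-1\le\rho^{1/4}$. If $k^4<n^2$ we have space to
spare, and take $b=1$ and $m=B-1\le\rho$. In both cases $Sm\le n^2$ and
$Sb^4\le k^4$. Hence $R=O(n^2/C)$ and $\kappa=O(k/C^{1/4})$. For large enough
$C$ we get $C_0R\le n^2$ and $C_0\kappa\le k$, as required.
\qed

With $k=\lceil n^\alpha\rceil$ labels, a board thus holds $\Omega(k^4)$
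clauses if $\alpha<1/2$, $\Omega(n^2/\log n)$ clauses if $\alpha=1/2$, and
$\Omega(n^2)$ clauses if $\alpha>1/2$. In each case $N\log N=\Omega(I)$. Up
to renaming variables and reordering clauses, there are
$2^{\Omega(N\log N)}$ formulas with $N$ clauses. A reduction which maps
different formulas to different puzzles can therefore gain at most a constant
factor over ours.

The next theorem gives evidence that no other reduction can do much better.
We do not assume the Exponential Time Hypothesis, which has recently been
reported to be false (see \cite{MIT26}). We use the weaker
{\em Satisfiability Hypothesis} \cite{SH90}: there is no $\eps>0$ for which
3-{\sc Sat} with $N$ clauses can be solved in time $2^{O(N^{1-\eps})}$. Its
circuit version says the same of circuit size.

\begin{theorem}\label{time}
Fix $\alpha>0$, let $\beta=\min(4\alpha,2)$, and consider $n$ by $n$ puzzles
with labels from $1$ to $k=\lceil n^\alpha\rceil$.

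(a) Solvability can be decided in time $2^{O(n^{\max(1,\beta)}\log n)}$, and
by circuits of size $2^{O(n^\beta\log n)}$.

(b) Assuming the Satisfiability Hypothesis, it cannot be decided in time
$2^{O(n^{\beta-\eps})}$ for any $\eps>0$. Assuming the circuit version, it
has no circuits of that size.

(c) Puzzles with $k$ labels and $n=k^2$ can be described in $O(k^4)$ bits.
Unless ${\rm coNP}\subseteq{\rm NP/poly}$, there is no $\eps>0$ for which
they can be mapped in polynomial time to equivalent instances, of any
problem, with $O(k^{4-\eps})$ bits.
\end{theorem}

\proof
For (a), we fill the board row by row, using dynamic programming. A state
consists of the multiset of unused tiles, the bottom labels of the last $n$
tiles laid, and the right label of the last one. If the box has $n_\tau$
tiles of type $\tau$, then by the inequality of arithmetic and geometric
means the number of multisets is
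\[
\prod_\tau(n_\tau+1)\ \le\ (1+n^2/k^4)^{k^4}\ \le\
\min\big((n^2+1)^{k^4},\,e^{n^2}\big).
\]
There are $O(k^{n+1})$ choices for the rest of the state. This gives the time
bound, and also the circuit bound when $\beta=2$. When $\beta<2$, a circuit
can count the tiles of each type and look up the answer in a table with
$(n^2+1)^{k^4}$ entries.

For (b), we may assume $\eps<\beta$. The usual clause by clause translation
\cite{Sch78} turns a 3-{\sc Sat} problem with $N$ clauses into a positive
1in3-{\sc Sat} problem with $O(N)$ clauses. Since $I\ge S\ge n^\beta$,
Theorem \ref{encode} applies with $n=O((N\log N)^{1/\beta})$. An algorithm or
circuit as in (b) would then solve the problem in time or size
$2^{O((N\log N)^{1-\eps/\beta})}$, contrary to the hypothesis.

For (c), we have $I=S=k^4$. A 3-{\sc Sat} problem in $\nu$ variables has
$O(\nu^3)$ different clauses, so Theorem \ref{encode} turns it into a puzzle
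with $n=k^2$ and $k^4=O(\nu^3\log\nu)$. The map in (c) would compress this to
$O(\nu^{3-\eps'})$ bits for some $\eps'>0$. Dell and van Melkebeek
\cite{DvM14} proved that such a compression of 3-{\sc Sat} implies
${\rm coNP}\subseteq{\rm NP/poly}$.
\qed

We close with a few remarks. The lower bounds also hold for the circular
boundary condition considered in \cite{TW06}. We replace the frame by blank
tiles, and Lemma \ref{blocks} remains true because no window can stick out of
a torus. For solvable puzzles, Theorem \ref{approx} also applies when the
player may leave tiles off the board but may not make mismatches. Indeed, $D$
mismatches can be removed by lifting at most $D$ tiles, and $D$ holes can be
filled at a cost of at most $4D$ mismatches. With $O(1)$ labels there are
only polynomially many boxes of $n^2$ tiles, as observed for two labels in
\cite{AGK26}. By Mahaney's theorem on sparse sets \cite{Mah82}, that case is
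therefore not NP-complete unless ${\rm P}={\rm NP}$.

Two questions remain open. For $\alpha<1/4$, we do not know whether an
algorithm can match the circuits of Theorem \ref{time}, or whether time
exponential in the side of the board is needed. Also, our puzzles repeat
their wiring tiles many times. A box of pairwise different tiles needs at
least $\sqrt n$ labels, and we do not know how many more it needs to be hard
to approximate.

\end{document}
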